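# Sharp Eigengap Thresholds for Feature-Selective MAX-VAR Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

MAX-VAR generalized canonical correlation analysis (GCCA) is solved by the $K$ leading eigenvectors of a matrix built from the views. With a row-sparsity penalty it is no longer an eigenproblem, and the AltMaxVar algorithm of Fu *et al.* comes with a guarantee of sublinear convergence to a critical point only. We ask how much regularization an eigengap can pay for. We measure regularization by the *excess*, which is twice the increase in cost over the unregularized optimum, and we find two sharp thresholds. Below $\lambda_K-\sqrt{\lambda_K\lambda_{K+1}}$, every critical point is globally optimal, a semidefinite relaxation is exact, and AltMaxVar converges to a global solution at an explicit linear rate. Immediately above this value, computing the optimal cost to high accuracy is NP-hard, even for two views. For fixed $K$, a fully polynomial additive approximation scheme exists up to $\lambda_K-\lambda_{K+1}$, and none exists beyond it unless $\mathrm P=\mathrm{NP}$. Neither threshold depends on the number of features or on the conditioning of the views.

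## 1 Introduction

Generalized canonical correlation analysis looks for a low-dimensional representation on which several views of the same entities agree. Its MAX-VAR formulation is attractive because it reduces to an eigen-decomposition. When the views contain many irrelevant features, one would like to discard those features while fitting the representation. Fu, Huang, Hong, Sidiropoulos and So [1] do so by penalizing the $\ell_2/\ell_1$ norm of the canonical components. They handle the resulting problem with an alternating algorithm called AltMaxVar.

The guarantees in [1] are of two kinds. Without the non-smooth penalty, an eigengap $\lambda_K>\lambda_{K+1}$ and accurate inner solves yield linear convergence to a global optimum. With the penalty, the eigengap plays no role, and the conclusion is sublinear convergence to a Karush-Kuhn-Tucker (KKT) point of unknown quality. One expects a weak penalty to inherit the good behavior of the eigenproblem. The question is *where this inheritance ends*, and whether the limit belongs to the algorithm or to the problem.

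**Contributions.** We show that the answer is determined by the cost that regularization adds. Let $e^\star$ be twice the difference between the regularized and unregularized optimal costs, and put
$$\delta_1=\lambda_K-\sqrt{\lambda_K\lambda_{K+1}},\qquad \delta_2=\lambda_K-\lambda_{K+1}.\tag{1}$$
Under the promise $e^\star\le\delta$, the complexity of computing the optimal cost to accuracy $\epsilon$ is as follows. The negative statements assume $\mathrm P\ne\mathrm{NP}$.

| Regime | Polynomial in input size and $\log(1/\epsilon)$ | Polynomial in input size and $1/\epsilon$ |
|---|---|---|
| $\delta<\delta_1$ | yes | yes |
| $\delta_1<\delta<\delta_2$ | no | yes, for fixed $K$ |
| $\delta>\delta_2$ | no | no |

In the first regime we prove an explicit Polyak-Łojasiewicz (PL) inequality on a whole sublevel set. As a result, the cost of a KKT point certifies its global optimality, and AltMaxVar converges linearly with any number of inner steps. A continuation scheme reaches this sublevel set from the unregularized solution. The lower bounds hold for every fixed $K$, every number of views $I\ge2$, and all prescribed rational eigenvalues $1<\lambda_{K+1}<\lambda_K\le I$.

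**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_{2,1}$ for the sum of the Euclidean norms of the rows. For $B\succ0$, $\|Q\|_B^2=\langle Q,BQ\rangle$. The identity matrix is $\mathbf I$, and $\mathrm{sym}(A)=(A+A^T)/2$. If $G^TG=\mathbf I$, then $[G,G_\perp]$ is orthogonal. A *polar factor* of $Y$ is a matrix $G$ with $G^TG=\mathbf I$ and $Y=G\Theta$ for some symmetric $\Theta\succeq0$.

## 2 Background

Let $X_i\in\mathbb R^{L\times M_i}$, $i=1,\dots,I$, be the views, and let $K<L$. The feature-selective and elastic-net problems of [1] are
$$F^\star=\min_{Q,\;G^TG=\mathbf I}F(Q,G),\qquad F=\sum_{i=1}^I\Big(\tfrac12\|X_iQ_i-G\|^2+\tfrac{\mu_i}2\|Q_i\|^2+\beta_i\|Q_i\|_{2,1}\Big),\tag{2}$$
where $\mu_i,\beta_i\ge0$, $G\in\mathbb R^{L\times K}$, and $Q$ stacks the matrices $Q_i\in\mathbb R^{M_i\times K}$. Define
$$X=[X_1,\dots,X_I],\quad B_i=X_i^TX_i+\mu_i\mathbf I,\quad B=\mathrm{blkdiag}(B_i),\quad g(Q)=\sum_i\beta_i\|Q_i\|_{2,1}.$$
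We assume that $B\succ0$ and that the eigenvalues $\lambda_1\ge\dots\ge\lambda_L$ of $M=XB^{-1}X^T$ satisfy $\lambda_K>\lambda_{K+1}$. Note that $\lambda_1\le I$ and $\delta_2/2<\delta_1\le\delta_2$.

When all $\beta_i$ vanish, the optimal cost is $F_0=\frac12(IK-\sum_{k\le K}\lambda_k)$. We call this the unregularized problem, although it may contain ridge terms. The *excess* of a feasible point and the optimal excess are
$$e(Q,G)=2\big(F(Q,G)-F_0\big)\ge0,\qquad e^\star=2(F^\star-F_0).$$
A feasible point is a KKT point if $X^TG-BQ\in\partial g(Q)$ and $XQ=G\Theta$ for a symmetric $\Theta$.

One iteration of AltMaxVar performs $T\ge1$ proximal gradient steps
$$Q_i\leftarrow\mathrm{prox}_{\alpha_i\beta_i\|\cdot\|_{2,1}}\big(Q_i-\alpha_i(B_iQ_i-X_i^TG)\big),$$
and then replaces $G$ by a polar factor of $\gamma XQ/I+(1-\gamma)G$, where $\gamma\in(0,1]$. Throughout, $0<\alpha_i\le1/\lambda_{\max}(B_i)$.

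Three lines of earlier work bear on our question.

1) **Local Analyses:** The closest result is that of Dubois, Delmas and Obozinski [2] for sparse reduced-rank regression, which has the same algebraic form as (2). They establish a proximal PL inequality and linear rates near the optima, under a condition on the regularization parameter. Liang and Zhai [3] show that critical points on the Grassmannian persist under regularization that is small relative to the eigengap, with dimension-dependent conditions. Gao and Ma [4] analyze sparse GCCA under a statistical model. These works give sufficient conditions, whereas we locate the boundary.

2) **Duality Certificates:** Grussler, Rantzer and Giselsson [5] study low-rank approximation with a convex penalty; see also [6]. They prove that there is no duality gap if a certain matrix, formed from an optimal dual variable, has distinct $K$th and $(K+1)$th singular values. Our dual bound and our relaxation are instances of theirs. What we add is that the *cost value alone* forces this separation, up to a sharp threshold.

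3) **Few Nonconvex Directions:** Quadratic programming with one negative eigenvalue is NP-hard [7], [8], yet it can be approximated efficiently when the number of negative eigenvalues is fixed [9]. We borrow both ideas. The task here is to find the cost levels at which each becomes applicable to (2).

## 3 Proposed Certificate and Algorithm

### 3.1 Certifying Optimality from the Cost

For $0\le\delta<\delta_1$, define
$$\nu=\lambda_K-\delta,\qquad \rho=1-\frac{\lambda_K\lambda_{K+1}}{\nu^2}\in(0,1].\tag{3}$$
At $\delta=0$, $\rho$ is the relative eigengap. It can be read as the part of the gap that regularization has not used up.

**Theorem 1.** *Let $(Q,G)$ be feasible with $e(Q,G)\le\delta<\delta_1$.*

*(a) If $G$ is a polar factor of $XQ$, then for every $\Xi\in\partial g(Q)$,*
$$e(Q,G)-e^\star\le\frac1\rho\,\|BQ-X^TG+\Xi\|_{B^{-1}}^2 .$$

*(b) If $(Q,G)$ is a KKT point, then it is a global minimizer of (2), and all global minimizers have the form $(QO,GO)$ with $O$ orthogonal. Moreover, every feasible $(Q',G')$ satisfies*
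$$e(Q',G')-e^\star\ge\rho\nu\,\|G_\perp^TG'\|^2 .$$

The proof is in Appendix A. No incoherence, strict complementarity or data model is assumed. To certify a computed KKT point, one needs its cost and $K+1$ eigenvalues of $M$. Part (a) gives the corresponding bound for a run that has been stopped early.

The same condition makes a convex relaxation exact. Below, $g$ is applied row by row to a matrix $Z$ with $L$ columns.

**Proposition 1.** *If $e^\star<\delta_1$, then the convex program*
$$\max_{\Pi,Z,S}\ 2\,\mathrm{Tr}(XZ)-\mathrm{Tr}(BS)-2g(Z)\quad\text{s.t.}\quad\begin{bmatrix}\Pi&Z^T\\Z&S\end{bmatrix}\succeq0,\ \ \Pi\preceq\mathbf I,\ \ \mathrm{Tr}\,\Pi=K\tag{4}$$
*has value $IK-2F^\star$. Every solution has $\Pi=G^\star G^{\star T}$, where $(Q^\star,G^\star)$ solves (2).*

**Remark 1.** The condition can be checked before solving (2). Keep any subset of the features, and let $\hat Q$ and $\hat\lambda_k$ be the solution and the eigenvalues of the unregularized problem on this subset. Then
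$$e^\star\le\sum_{k\le K}(\lambda_k-\hat\lambda_k)+2g(\hat Q).$$
The discarded features enter only through their effect on the eigenvalues, however many there are.

### 3.2 Continuation

The unregularized solution may be dense, so its excess may be large even when $e^\star$ is small. We therefore switch the penalty on gradually, as in homotopy methods for the Lasso [10]. Let $e_s$ denote the excess when the weights $\beta_i$ are replaced by $s\beta_i$. The constant $\chi$ is defined in (5) below and is evaluated at $\delta=(1-\sigma/2)\delta_1$.

**Algorithm 1: AltMaxVar with continuation**

*Input:* a margin $\sigma\in(0,1]$ and a feasible $(Q,G)$ with $e_0(Q,G)\le\delta_1/4$.

1. Set $s\leftarrow s_0=\min\{1,\delta_1/(8g(Q))\}$, with $s_0=1$ if $g(Q)=0$.
2. While $s<1$, run $\lceil(1+\chi)\ln(4/\sigma)\rceil$ iterations of AltMaxVar with weights $s\beta_i$, and then set $s\leftarrow\min\{1,(1+\sigma/4)s\}$.
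3. Run AltMaxVar with weights $\beta_i$.

The input is a rough solution of the eigenproblem. The memory use and the cost per iteration are those of AltMaxVar.

## 4 Convergence Properties

Put $\tau=I(1-\gamma)/\gamma$ and $\kappa=\max_i1/(\alpha_i\lambda_{\min}(B_i))$. With $\nu$ and $\rho$ as in (3), let
$$\chi=\frac\tau\nu+\frac1\rho\Big(\frac\kappa2+\frac{2\lambda_1(\nu+4\tau)}{\nu^2}\Big).\tag{5}$$

**Theorem 2.** *Let $T\ge1$ and $\gamma\in(0,1]$, and let $e^{(r)}$ be the excess of the $r$th iterate of AltMaxVar. If $e^{(0)}\le\delta<\delta_1$, then*
$$\rho\nu\,\|G_\perp^{\star T}G^{(r)}\|^2\le e^{(r)}-e^\star\le\Big(1-\frac1{1+\chi}\Big)^r\big(e^{(0)}-e^\star\big).$$

**Corollary 1.** *If $e^\star\le(1-\sigma)\delta_1$, then Algorithm 1 reaches excess at most $e^\star+\epsilon\delta_1$, for $0<\epsilon\le1/2$, within*
$$O\Big((1+\chi)\Big[\frac1\sigma\log\frac4\sigma\,\log\frac2{s_0}+\log\frac1\epsilon\Big]\Big)$$
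*iterations.*

The proofs are in Appendix B. For $\gamma=1$ and a fixed margin $\sigma$, we have $\chi=O\big((\kappa+\lambda_1/\lambda_K)\,\lambda_K/\delta_2\big)$. Thus the dependence on the eigengap is that of the orthogonal iteration. The rate applies from the first iterate in the sublevel set, before the selected features have been identified.

**Remark 2.** The proofs of Theorems 1 and 2 never use the relation between $B$ and $X$. They therefore apply to sparse reduced-rank regression as well, with $B$ the Gram matrix of the predictors and $X$ the cross-product of the responses and the predictors. They do use the invariance of $g$ under $Q\mapsto QO$, so they do not cover non-negativity, or the entrywise $\ell_1$ penalty when $K\ge2$.

## 5 Sharpness of the Thresholds

In this section, fix an integer $I\ge2$, rationals $1<b<a\le I$, and an arbitrarily small $\vartheta>0$. This range of eigenvalues is essentially exhaustive: without ridge terms, $\lambda_{K+1}\ge1$ as soon as one view has rank greater than $K$.

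We first show, without any complexity assumption, that the constant in Theorem 1 cannot be increased.

**Proposition 2.** *Let $K=1$, $\mu_i=0$ and $\beta_i=1$. There are $I$ views with two features each such that $\lambda_1=a$, $\lambda_2=b$, and (2) has a non-global local minimizer with excess less than $\delta_1+\vartheta$.*

The next theorem shows that the obstruction affects all algorithms. To *evaluate* $F^\star$ means to output, given rational data and $\epsilon\in(0,1)$, a number within $\epsilon$ of $F^\star$.

**Theorem 3.** *The following upper bounds hold.*

*(a) If $e^\star<\delta_1$, then $F^\star$ can be evaluated in time polynomial in the input size and $\log(1/\epsilon)$.*

*(b) If $e^\star<\delta_2$ and $K$ is fixed, then $F^\star$ can be evaluated in time polynomial in the input size and $1/\epsilon$.*

*Conversely, fix $K\ge1$, and consider instances with $I$ views of full column rank, $\mu_i=0$, $\beta_i=1$, $\lambda_K=a$ and $\lambda_{K+1}=b$. Unless $\mathrm P=\mathrm{NP}$:*

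*(c) The running time in (a) is impossible under the promise $e^\star<\delta_1+\vartheta$.*

*(d) The running time in (b) is impossible under the promise $e^\star<\delta_2+\vartheta$.*

Parts (a) and (b) are proved in Appendix C. Proposition 2 and parts (c) and (d) are proved in Appendix D.

The geometric mean has a simple origin. For $K=1$, asking whether the excess can be made smaller than $a-c^2$ leads to comparing a norm with
$$\sqrt{ax_1^2+bx_2^2}-c\sqrt{x_1^2+x_2^2}.$$
When $c^2\ge\sqrt{ab}$, this function is concave on each cone where it is positive. As soon as $c^2$ drops below $\sqrt{ab}$, it has a small positive and convex piece, and one such piece is enough to encode an NP-hard problem.

## 6 Conclusion and Future Work

We have determined how much feature-selective regularization the MAX-VAR eigenproblem can absorb. Up to an excess of $\lambda_K-\sqrt{\lambda_K\lambda_{K+1}}$, the problem behaves like a convex one, and AltMaxVar solves it globally at a linear rate. For fixed $K$, it remains efficiently approximable up to $\lambda_K-\lambda_{K+1}$. Both limits are sharp.

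These are worst-case statements, and the hard instances are badly conditioned. It would be useful to know how far the first threshold moves when the conditioning of the views is bounded. We also leave open whether the running time in Theorem 3(b) can be made polynomial in $K$.

# Appendix

## A Proof of Theorem 1 and Proposition 1

We work with the *score*
$$V(Q,G)=2\langle XQ,G\rangle-\|Q\|_B^2-2g(Q).$$
At feasible points, $V=IK-2F=\sum_{k\le K}\lambda_k-e$. Let $V^\star$ be its maximum over the feasible set.

Let $\Xi\in\partial g(Q)$. Each row of $\Xi$ has norm at most the corresponding weight. If the matching row of $Q$ is nonzero, the row of $\Xi$ is that weight times the normalized row of $Q$. Hence $Q^T\Xi$ is symmetric, and
$$Q^T\Xi\succeq0,\qquad\langle\Xi,Q\rangle=g(Q),\qquad\langle\Xi O,Q'\rangle\le g(Q')\ \text{ whenever }\|O\|_2\le1.\tag{6}$$
Define
$$\Gamma(Q,G)=2\,\mathrm{sym}(G^TXQ)-Q^TBQ-2Q^T\Xi .$$
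Completing the square gives $\Gamma=G^TMG-(X^TG-BQ)^TB^{-1}(X^TG-BQ)-2Q^T\Xi$. Thus, for any $G$,
$$\mathrm{Tr}\,\Gamma=V(Q,G),\qquad\Gamma\preceq G^TMG.\tag{7}$$

**Lemma 1.** *Let $H$ be a symmetric $K\times K$ matrix whose $k$th largest eigenvalue is at most $\lambda_k$ for each $k$. If $\mathrm{Tr}\,H\ge\sum_{k\le K}\lambda_k-\delta$ with $\delta<\lambda_K$, then*
$$H\succeq(\lambda_K-\delta)\mathbf I,\qquad\det H\ge\lambda_1\cdots\lambda_{K-1}(\lambda_K-\delta).$$

*Proof.* Write the eigenvalues as $\lambda_k-d_k$, where $d_k\ge0$ and $\sum_kd_k\le\delta$. The first claim is immediate. The second follows from $\prod_k(1-d_k/\lambda_k)\ge1-\sum_kd_k/\lambda_k\ge1-\delta/\lambda_K$. ∎

Now let $XQ=G\Theta$ with $\Theta\succeq0$, and let $e(Q,G)\le\delta<\delta_1$. By (7), eigenvalue interlacing and Lemma 1,
$$\Gamma\succeq\nu\mathbf I,\qquad\det\Gamma\ge\lambda_1\cdots\lambda_{K-1}\nu.\tag{8}$$
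Since $2\Theta\succeq\Gamma$, the matrix $Q$ has full column rank. Set
$$W=B^{-1/2}X^T,\quad P=B^{1/2}Q,\quad N=W-B^{-1/2}\Xi G^T,\quad E=NG-P.$$
Then $W^TW=M$ and $\|E\|=\|BQ-X^TG+\Xi\|_{B^{-1}}$. Since $P^TW=\Theta G^T$ and $P^TNG=\Theta-Q^T\Xi$, we have
$$NG_\perp=WG_\perp,\qquad P^TWG_\perp=0,\qquad(NG)^T(NG)=\Gamma+E^TE.\tag{9}$$

The key step is to bound $\eta=\|WG_\perp\|_2^2$. Suppose $\eta>0$, and choose a unit vector $u$ with $G^Tu=0$ and $\|Wu\|^2=\eta$. Put $S=P^TP$. By (9), the matrix $[PS^{-1/2},Wu/\sqrt\eta]$ has orthonormal columns, and
$$\big[PS^{-1/2},\,Wu/\sqrt\eta\big]^T\,W\,[G,u]=\begin{bmatrix}S^{-1/2}\Theta&0\\ *&\sqrt\eta\end{bmatrix}.$$
The singular values of this compression are at most those of $W$. Taking determinants gives
$$\eta\det(\Theta S^{-1}\Theta)\le\lambda_1\cdots\lambda_{K+1}.$$
On the other hand, $(\Theta-S)S^{-1}(\Theta-S)\succeq0$ gives $\Theta S^{-1}\Theta\succeq2\Theta-S\succeq\Gamma$. Together with (8), this yields
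$$\eta\le\lambda_K\lambda_{K+1}/\nu=(1-\rho)\nu,\tag{10}$$
which also holds when $\eta=0$.

Take any feasible $(Q',G')$. Write $P'=B^{1/2}Q'$ and $G'=GO_1+G_\perp O_2$. Applying (6) with $O=O_1$ gives
$$V(Q',G')\le2\langle P',NG'\rangle-\|P'\|^2=\|NG'\|^2-\|P'-NG'\|^2.\tag{11}$$
The matrix $\mathbf I-O_1O_1^T$ is positive semidefinite with trace $\|O_2\|^2$. Hence (8) gives $\mathrm{Tr}(O_1^T\Gamma O_1)\le V(Q,G)-\nu\|O_2\|^2$. By (9),
$$\begin{aligned}\|NG'\|^2&=\mathrm{Tr}(O_1^T\Gamma O_1)+\|EO_1\|^2+2\langle EO_1,WG_\perp O_2\rangle+\|WG_\perp O_2\|^2\\&\le V(Q,G)+\|E\|^2+2\sqrt\eta\,\|E\|\|O_2\|-(\nu-\eta)\|O_2\|^2.\end{aligned}\tag{12}$$
Maximizing over $\|O_2\|$ and using (10), we obtain
$$V^\star-V(Q,G)\le\frac{\nu}{\nu-\eta}\|E\|^2\le\frac{\|E\|^2}\rho.$$
This proves (a).

At a KKT point, choose $\Xi=X^TG-BQ$, so that $E=0$. Here $\Theta=Q^TBQ+Q^T\Xi\succeq0$, so the argument above applies. By (10)–(12),
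$$V(Q',G')\le V(Q,G)-\rho\nu\|O_2\|^2-\|P'-NG'\|^2.$$
This gives optimality and the growth bound. If $(Q',G')$ is also optimal, then $O_2=0$, $O_1$ is orthogonal, and $P'=NGO_1=PO_1$. This proves (b). ∎

For Proposition 1, construct $N$ at a global minimizer $(Q,G)$, which is a KKT point. The triple $(GG^T,QG^T,QQ^T)$ is feasible for (4) and has value $V^\star$.

For any feasible triple, $g(Z)\ge\langle\Xi G^T,Z\rangle$, so its value is at most $2\langle B^{1/2}Z,N\rangle-\mathrm{Tr}(BS)$. Multiply the block constraint by $[N,-B^{1/2}]$ on the left and by its transpose on the right, and take the trace. This shows that the value is at most $\mathrm{Tr}(\Pi N^TN)$.

By (8)–(10), $N^TN$ is block diagonal in the basis $[G,G_\perp]$. Its first block is $\Gamma\succeq\nu\mathbf I$, and its second block has norm $\eta<\nu$. Therefore $\mathrm{Tr}(\Pi N^TN)\le\mathrm{Tr}\,\Gamma=V^\star$, with equality only for $\Pi=GG^T$. ∎

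## B Proof of Theorem 2 and Corollary 1

Consider one iteration, from $(Q^-,G^-)$ with excess at most $\delta$ to $(Q,G^+)$. Denote the gains of its two stages by
$$d_Q=V(Q,G^-)-V(Q^-,G^-),\qquad d_G=V(Q,G^+)-V(Q,G^-).$$

*The $Q$-update.* Let $J=\mathrm{blkdiag}(\alpha_i^{-1}\mathbf I)-B$. Then $J$ commutes with $B$, and $0\preceq J\preceq\kappa B$. Let $\Delta$ be the displacement in the last inner step. The optimality condition of that step is
$$\Xi:=X^TG^--BQ-J\Delta\in\partial g(Q).$$
Thus $-J\Delta$ is a subgradient of the convex function $F(\cdot,G^-)$ at $Q$, and the step increases $V$ by at least $2\langle\Delta,J\Delta\rangle$. For the same reason, no earlier inner step decreases $V$. Hence $d_Q\ge0$ and
$$\|J\Delta\|_{B^{-1}}^2\le\kappa\langle\Delta,J\Delta\rangle\le\kappa d_Q/2.\tag{13}$$

*The $G$-update.* Let $Y=XQ$ and $Z=G^+-G^-$. Since $G^+$ is a polar factor of $Y+\tau G^-$,
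$$Y=G^+\Theta+\tau Z\quad\text{for some symmetric }\Theta\succeq-\tau\mathbf I.$$
Any $G_1,G_2$ with orthonormal columns satisfy $2\,\mathrm{sym}(G_1^T(G_1-G_2))=(G_1-G_2)^T(G_1-G_2)$. Consequently,
$$d_G=2\langle Y,Z\rangle=\mathrm{Tr}(Z\Theta Z^T)+2\tau\|Z\|^2\ge\tau\|Z\|^2.$$
In particular, the excess stays at most $\delta$. Consider
$$H=\Gamma(Q,G^+)-\tau Z^TZ=2\Theta-Q^TBQ-2Q^T\Xi.$$
By (7), $H\preceq G^{+T}MG^+$ and $\mathrm{Tr}\,H\ge V(Q,G^-)$. Lemma 1 now gives $2\Theta\succeq H\succeq\nu\mathbf I$, and so
$$d_G\ge(\nu/2+2\tau)\|Z\|^2.\tag{14}$$

*Applying the PL inequality.* Let $\tilde G$ be a polar factor of $Y$, and let $\tilde Z=\tilde G-G^+$. Then
$$0\le V(Q,\tilde G)-V(Q,G^+)=-\mathrm{Tr}(\tilde Z\Theta\tilde Z^T)+2\tau\langle Z,\tilde Z\rangle\le-\tfrac\nu2\|\tilde Z\|^2+2\tau\|Z\|\|\tilde Z\|.$$
It follows that $\|\tilde Z\|\le4\tau\|Z\|/\nu$. With (14), we get
$$V(Q,\tilde G)-V(Q,G^+)\le\frac{2\tau^2}\nu\|Z\|^2\le\frac\tau\nu d_G,\qquad\|\tilde G-G^-\|^2\le\frac{2(\nu+4\tau)}{\nu^2}d_G.\tag{15}$$
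The residual at $(Q,\tilde G)$ is $X^T\tilde G-BQ-\Xi=X^T(\tilde G-G^-)+J\Delta$. By (13), (15) and the Cauchy-Schwarz inequality, its squared $B^{-1}$-norm is at most
$$\Big(\frac\kappa2+\frac{2\lambda_1(\nu+4\tau)}{\nu^2}\Big)(d_Q+d_G).$$
Theorem 1(a) at $(Q,\tilde G)$ and the first bound in (15) give
$$e^{(r+1)}-e^\star\le\chi(d_Q+d_G)=\chi\big(e^{(r)}-e^{(r+1)}\big).$$
Rearranging proves the rate. The bound on $G^{(r)}$ is Theorem 1(b) at a global minimizer. ∎

For Corollary 1, note that $e_s=e_0+2s\,g(Q)$ with $e_0\ge0$. Hence $\min e_s\le e^\star$ for $s\le1$, and $e_{s'}\le(s'/s)e_s$ for $s'\ge s$. Initially $e_{s_0}\le\delta_1/2\le\delta$.

If a stage starts with excess at most $\delta$, then by Theorem 2 it ends with excess at most $e^\star+\sigma\delta_1/4\le(1-3\sigma/4)\delta_1$. The next stage therefore starts with excess at most $(1+\sigma/4)(1-3\sigma/4)\delta_1\le\delta$. There are $O(\sigma^{-1}\log(2/s_0))$ stages, and Theorem 2 applies to the final run. ∎

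## C Proof of Theorem 3(a) and (b)

We use the standard consequence of the ellipsoid method [11]: a concave function that can be evaluated in polynomial time can be maximized to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$, over a convex body with a polynomial-time separation oracle and known inner and outer radii of polynomial bit size.

For (a), add the constraint $\mathrm{Tr}(BS)\le IK$ to (4). The solution found in Appendix A satisfies it, since there $\mathrm{Tr}(BS)=\|P\|^2=V^\star$ by (9). The feasible set is now bounded. Within the hyperplane $\mathrm{Tr}\,\Pi=K$, it contains a ball of radius $2^{-\mathrm{poly}}$ about the point where $\Pi=(K/L)\mathbf I$, $Z=0$, and $S$ is a small multiple of $\mathbf I$. Proposition 1 completes the proof.

For (b), put $\ell=\lambda_{K+1}$, and maximize
$$\tilde V(Q,G)=V(Q,G)+\ell\,(K-\|G\|^2)$$
over all $Q$ and all $G$ with $\|G\|_2\le1$. We claim that the maximum is $V^\star$. It is at least $V^\star$, so it suffices to show that a maximizer $(Q,G)$ has $G^TG=\mathbf I$.

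Take $\Xi=X^TG-BQ\in\partial g(Q)$, so that $\Gamma=G^TXQ-Q^T\Xi$. By (7),
$$H:=\Gamma+\ell(\mathbf I-G^TG)\preceq\ell\mathbf I+G^T(M-\ell\mathbf I)_+G,$$
where $(\cdot)_+$ is the positive semidefinite part. The $k$th eigenvalue of the right side is at most $\lambda_k$, and $\mathrm{Tr}\,H=\tilde V\ge V^\star$. Lemma 1 gives $H\succeq(\lambda_K-e^\star)\mathbf I\succ\ell\mathbf I$.

Suppose $G$ has a unit right singular vector $v$ with singular value $s<1$. Then $G(\mathbf I+tvv^T)$ is feasible for small $|t|$, and differentiating at $t=0$ gives $v^TG^TXQv=\ell s^2$. Hence $v^THv\le\ell s^2+\ell(1-s^2)=\ell$, a contradiction. The claim follows.

Write $M-\ell\mathbf I=UU^T-U_-U_-^T$, where $U$ has $K$ columns and $\|U\|_2^2\le I$. Then
$$\tilde V=\|U^TG\|^2+\Big[\ell K-\|U_-^TG\|^2-\|X^TG-BQ\|_{B^{-1}}^2-2g(Q)\Big],$$
and the bracket is jointly concave. For $A\in\mathbb R^{K\times K}$, replace the first term by $2\langle A,U^TG\rangle-\|A\|^2$. This gives a concave minorant of $\tilde V$ with error $\|U^TG-A\|^2$.

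Let $A$ range over a grid in $[-\sqrt I,\sqrt I]^{K\times K}$ with spacing of order $\sqrt\epsilon/K$. The best of the resulting $O(K\sqrt{I/\epsilon})^{K^2}$ concave programs has value within $\epsilon$ of $V^\star$. Rounding $\ell$, $U$ and $U_-$ to polynomially many bits preserves concavity and changes the values by less than $\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

## D Proof of Proposition 2 and Theorem 3(c) and (d)

Auxiliary symbols in this appendix are local to it. We take $K=1$ until Section D.5, and we write $q$ for $Q$. Maximizing $V$ over $G$ and over the scale of $q\ne0$ gives
$$\Big(\frac{\max\{\|Xq\|-\|q\|_1,\,0\}}{\|q\|_B}\Big)^2.\tag{16}$$
Thus, for $c>0$, we have $V^\star>c^2$ if and only if
$$\psi_c(q):=\|Xq\|-c\|q\|_B-\|q\|_1$$
is positive for some $q$. Recall that $e^\star=\lambda_1-V^\star$.

### D.1 Encoding a Polytope in the Views

Let $\Lambda=\mathrm{diag}(a,b,\dots,b)$ have order $d\ge2$, and fix $c_0\in(1,\sqrt a)$. For $c\in[c_0,\sqrt a]$, define
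$$\phi_c(x)=\big(\|x\|_\Lambda-c\|x\|\big)/\sqrt I.$$
This function is even, positively homogeneous and $2$-Lipschitz.

**Lemma 2.** *Let $A$ and $C$ be rational matrices with the same number of columns, where $A$ has $d$ rows, and let $\varepsilon\in(0,1)$ be rational. Put*
$$\mathcal P=\{y:Cy=0,\ \|y\|_1\le1\},\qquad p(c)=\max_{y\in\mathcal P}\phi_c(Ay).$$
*One can construct in polynomial time $I$ rational views of full column rank, with $\lambda_1=a$ and $\lambda_2=b$, such that for all $c\in[c_0,\sqrt a]$,*
$$p(c)\ge1+\varepsilon\ \Rightarrow\ V^\star>c^2,\qquad p(c)\le1-\varepsilon\ \Rightarrow\ V^\star\le c^2.$$

*Proof.* Every nonnegative rational is a sum of four rational squares. So there are rational $4d\times d$ matrices $S$ and $R$, built from fixed blocks, with
$$S^TS=(\Lambda-\mathbf I)/(I-1),\qquad R^TR=\mathbf I-S^TS.$$
Let $N$ be a large integer. Split the coefficients of view $i$ as $q_i=(y_i,z_i)$ with $z_i\in\mathbb R^d$, and put $x_i=Ay_i+z_i/N$. Divide the rows into one shared block and $I$ private blocks. Define $X_iq_i$ to be

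- $Sx_i$ in the shared block,
- $(Rx_i,\ NCy_i,\ y_i/N)$ in the $i$th private block,
- zero in the other private blocks.

This map is injective. Let bars denote averages over the views. Since $I\,S^TS+R^TR=\Lambda$,
$$\|q\|_B^2=I\|\bar x\|^2+w^2,\qquad\|Xq\|^2=I\|\bar x\|_\Lambda^2+\tilde w^2,\tag{17}$$
where
$$w^2=\sum_i\big(\|x_i-\bar x\|^2+N^2\|Cy_i\|^2+\|y_i\|^2/N^2\big),$$
and $\tilde w^2\le w^2$ is the same sum with $R(x_i-\bar x)$ in place of $x_i-\bar x$. The vector $\bar x$ can be varied independently of the $x_i-\bar x$ and the $y_i$. Hence the eigenvalues of the pencil $(X^TX,B)$, and so those of $M$, consist of the entries of $\Lambda$ and numbers at most $1$.

The function $t\mapsto(I\|\bar x\|_\Lambda^2+t)^{1/2}-c(I\|\bar x\|^2+t)^{1/2}$ is decreasing, because $\Lambda\succeq\mathbf I$ and $c>1$. Also, $\|q\|_1\ge I\|\bar q\|_1$. Therefore
$$\psi_c(q)\le I\big(\phi_c(\bar x)-\|\bar q\|_1\big).\tag{18}$$

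Suppose $p(c)\ge1+\varepsilon$. Take all $q_i=(y,0)$, where $y$ attains $p(c)$. Then $w\le\sqrt I/N$, and (17) gives $\psi_c(q)\ge I\varepsilon-c\sqrt I/N>0$ for $N>1/\varepsilon$.

Suppose instead that $p(c)\le1-\varepsilon$ and $\psi_c(q)>0$. By (18), $\bar q\ne0$. Normalize $\|\bar q\|_1=1$, so that $\phi_c(\bar x)>1$. By (17), $(c_0^2-1)w^2\le I\|\bar x\|_\Lambda^2$. Hence $\|C\bar y\|\le2^{\mathrm{poly}}/N$, where the polynomial depends only on the sizes of $A$ and $C$.

The nonzero singular values of $C$ are at least $2^{-\mathrm{poly}}$, so $\bar y$ is within $2^{\mathrm{poly}}/N$ of some $y'\in\ker C$. By homogeneity, $\phi_c(Ay')\le(1-\varepsilon)\|y'\|_1$. The Lipschitz bound then gives $\phi_c(\bar x)\le1-\varepsilon+2^{\mathrm{poly}}/N$. This is a contradiction for a suitable $N=2^{\mathrm{poly}}\lceil1/\varepsilon\rceil$. ∎

### D.2 The Convex Piece and Proposition 2

Let $d=2$. Fix rationals $1<c_0<c$ with
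$$\max\{b,\sqrt{ab}-\vartheta\}<c_0^2<c^2<\sqrt{ab}.$$
At $x=(1,t)$, with $r=\|x\|_\Lambda/\|x\|$, direct differentiation gives
$$\frac{d^2}{dt^2}\phi_c(1,t)=\frac{ab/r^3-c}{\sqrt I\,\|x\|^3}.$$
The ratio $r$ takes all values in $(\sqrt b,\sqrt a]$. Since $c^4<ab$, we can choose a rational $t$ with $r>c$ and $cr^3<ab$. Rescale this point to obtain $x_\circ$ with $\phi_c(x_\circ)=1$.

By homogeneity, the Hessian of $\phi_c$ annihilates the radial direction. It is therefore positive semidefinite of rank one near $x_\circ$. Choose $v$ with $\nabla\phi_c(x_\circ)^Tv=0$ and $v^T\nabla^2\phi_c(x_\circ)v=2$. This is possible because $\nabla\phi_c(x_\circ)^Tx_\circ=1$. Both $x_\circ$ and $v$ are fixed algebraic vectors. Uniformly for $u\in[1/2,2]$,
$$\phi_c(ux_\circ+tv)=u+t^2/u+O(|t|^3).\tag{19}$$

To prove Proposition 2, let $h>0$ be small, $x'=(1-3h^2/4)x_\circ+hv$, and $A=[x_\circ,x']$. By (19),
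$$\phi_c(x')>1,\qquad\phi_c\big((x_\circ+x')/2\big)<1.$$
For $t\in[1/2,1]$, local convexity gives $\phi_c(tx_\circ+(1-t)x')\le1$. For the same $t$, the Lipschitz bound gives
$$\phi_c(tx_\circ-(1-t)x')\le2t-1+2(1-t)\|x_\circ-x'\|\le1.$$
Thus $\phi_c(Ay)\le\|y\|_1$ whenever $|y(1)|\ge|y(2)|$.

Define the views by $x_i=Aq_i$, with $Sx_i$ in the shared block and $Rx_i$ in the $i$th private block. Then (17) holds with $w^2=\sum_i\|x_i-\bar x\|^2$. So $\lambda_1=a$, $\lambda_2=b$, and (18) holds, with equality when all the $q_i$ coincide.

It follows that $\psi_c\le0$ on the open cone $|\bar q(1)|>|\bar q(2)|$, with equality when all $q_i=(1,0)$. By (16), a multiple of this point, paired with its polar factor, is a local maximizer of $V$ with value $c^2$. Its excess is $a-c^2<\delta_1+\vartheta$. It is not global, since $\psi_c>0$ when all $q_i=(0,1)$. ∎

### D.3 Proof of Part (c) for $K=1$

We reduce from PARTITION [12]. Given positive integers $w_1,\dots,w_n$ with sum $\omega$, it asks whether $\sum_jw_j(2\xi_j-1)=0$ has a binary solution. The following gadget is in the spirit of [7], [8].

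Take variables $\xi_j\in[0,1]$ and $\zeta_j\in[0,2]$. Define linear forms by $t_0=s_0=0$ and
$$t_j=\xi_j+t_{j-1}/8,\qquad s_j=\xi_j+\zeta_j/4+s_{j-1}/64.$$
Impose the partition equation and the inequalities $\zeta_j\ge t_{j-1}-2(1-\xi_j)$. The resulting polytope contains the point $\xi_j=1/2$, $\zeta_j=2$, and on it $0\le t_j\le2$. We have
$$s_j-t_j^2=\xi_j(1-\xi_j)-\tfrac14(\xi_jt_{j-1}-\zeta_j)+\tfrac1{64}(s_{j-1}-t_{j-1}^2),$$
$$\xi_jt_{j-1}-\zeta_j\le\min\{\xi_jt_{j-1},\,(1-\xi_j)(2-t_{j-1})\}\le2\xi_j(1-\xi_j).$$
The last step averages the two terms with weights $1-\xi_j$ and $\xi_j$. Therefore
$$s_n-t_n^2\ge\tfrac12\sum_j64^{j-n}\xi_j(1-\xi_j).$$

On a yes-instance, a binary solution with $\zeta_j=\xi_jt_{j-1}$ gives $s_n=t_n^2$. On a no-instance, rounding $\xi$ changes the left side of the partition equation by at least $1$. Some $\xi_j$ is then at distance at least $1/(2\omega)$ from $\{0,1\}$, so $s_n-t_n^2\ge\Delta:=64^{-n}/(8\omega)$ throughout the polytope.

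Add slack variables, including one that makes the sum of all variables constant, and rescale. The polytope becomes
$$\mathcal S=\{y\ge0:\mathbf 1^Ty=1,\ Cy=0\},$$
and $s_n,t_n$ become linear forms $s(y),t(y)$. Note that $\mathcal S$ is the face $\mathbf 1^Ty=1$ of $\mathcal P$.

Let $O^*(\cdot)$ hide factors $2^{\mathrm{poly}}$ that do not depend on the parameter $h$ below. The vertices of $\mathcal P$ have polynomial bit size, so those outside $\mathcal S$ satisfy $\mathbf 1^Ty\le1-2^{-\mathrm{poly}}$. Writing $y\in\mathcal P$ as a convex combination of vertices, we find $y'\in\mathcal S$ with $\|y-y'\|=O^*(1-\mathbf 1^Ty)$.

With $c_0,c,x_\circ,v$ from Section D.2 and a small $h>0$, define
$$Ay=\big((1+h^2\Delta/2)\,\mathbf 1^Ty-h^2s(y)\big)\,x_\circ+h\,t(y)\,v.$$
To compute $p(c)$, we may assume by symmetry that $u=\mathbf 1^Ty\ge0$. If $u\le3/4$, then $\phi_c(Ay)\le3/4+O^*(h)$. Otherwise, (19) gives
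$$\phi_c(Ay)=1+h^2\big(\Delta/2+t(y')^2-s(y')\big)-(1-u)\big(1+O^*(h^2)\big)+O^*(h^3).$$
The term containing $1-u$ is nonpositive for small $h$, and it vanishes on $\mathcal S$. Hence
$$p(c)=1+h^2\Big(\Delta/2-\min_{\mathcal S}(s-t^2)\Big)+O^*(h^3).$$

Choose $h=2^{-\mathrm{poly}}$ small enough, round $A$ to polynomially many bits, and set $\varepsilon=h^2\Delta/16$. Then $p(c)\ge1+2\varepsilon$ on yes-instances and $p(c)\le1-\varepsilon$ on no-instances. Since $\|Ay\|\le\|x_\circ\|+1$ on $\mathcal P$, yes-instances also have $p(c+\varepsilon')\ge1+\varepsilon$ for $\varepsilon'=\varepsilon/(\|x_\circ\|+1)$.

By Lemma 2, $V^\star>(c+\varepsilon')^2$ on yes-instances and $V^\star\le c^2$ on no-instances. Evaluating $F^\star$ to polynomially many bits therefore decides PARTITION.

It remains to check the promise. For any $y\in\mathcal S$,
$$\phi_{c_0}(Ay)=1+(c-c_0)\|x_\circ\|/\sqrt I+O^*(h)\ge1+\varepsilon.$$
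By Lemma 2, $e^\star<a-c_0^2<\delta_1+\vartheta$ on all instances. ∎

### D.4 Proof of Part (d) for $K=1$

We reduce from MAX-CUT on simple unweighted graphs [12]. Let the graph have $n$ vertices, signed edge-vertex incidence matrix $D$, and maximum cut size $m$.

Take $y=(y^+,y^-)\in\mathbb R^{2n}$, and let $Cy=0$ state that $y_j^++y_j^-$ is the same for all $j$. In the coordinates $u=\mathbf 1^Ty$ and $z=n(y^+-y^-)$,
$$\|y\|_1=\frac1n\sum_j\max\{|u|,|z_j|\}=|u|+\frac1n\|z-\hat z\|_1,$$
where $\hat z$ is $z$ clipped to $[-|u|,|u|]^n$. Writing $(u,z)=(u,\hat z)+(0,z-\hat z)$ shows that $\mathcal P$ is the convex hull of $\{\pm1\}\times\{\pm1\}^n$ and the points $(0,\pm n\mathbf e_j)$, where $\mathbf e_j$ is the $j$th coordinate vector.

Fix $c_0\in(1,\sqrt b)$ with $c_0^2>b-\vartheta$, and an integer $\theta>2\sqrt I/(\sqrt b-c_0)$. Define
$$Ay=\theta\,\big(0,\ u,\ Dz/n^2\big).$$
The first coordinate vanishes, so $\phi_c(Ay)=(\sqrt b-c)\|Ay\|/\sqrt I$. For sign vectors $z$, $\|Dz\|^2$ is four times the cut size, while $\|Dn\mathbf e_j\|^2\le n^3$. Therefore
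$$p(c)=\frac{\theta(\sqrt b-c)}{\sqrt I}\sqrt{1+4m/n^4},\qquad c_0\le c\le\sqrt b.$$
The equation $p(c)=1$ has the root
$$c_m=\sqrt b-\frac{\sqrt I}{\theta\sqrt{1+4m/n^4}}>\frac{c_0+\sqrt b}2.$$
For small $\varepsilon$, Lemma 2 gives $\sqrt{V^\star}=c_m+O(\varepsilon)$ and $e^\star<a-c_0^2<\delta_2+\vartheta$. Distinct values of $m$ give roots that differ by $\Omega(n^{-4})$. Taking $\varepsilon$ to be a small multiple of $n^{-4}$, we see that evaluating $F^\star$ to inverse-polynomial accuracy determines $m$. ∎

### D.5 Extension to Every $K$

Start from either construction, and call its optimal score $V_1^\star$. Add $K-1$ new rows. Append to every view the same $K-1$ new features, namely $N'$ times the unit vectors of these rows, where $N'$ is a large integer. This adds the eigenvalue $I$ to $M$ with multiplicity $K-1$, so $\lambda_K=a$ and $\lambda_{K+1}=b$. We claim that the optimal score $V_K^\star$ with $K$ components satisfies
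$$V_1^\star+(K-1)I(1-1/N')^2\le V_K^\star\le V_1^\star+(K-1)I.$$

For the lower bound, use the old solution as one column and the new unit vectors as the other columns of $G$. Each new feature in each view contributes $\max_t(2N't-N'^2t^2-2|t|)=(1-1/N')^2$.

For the upper bound, rotate a feasible $(Q,G)$ so that the last column of $G$ vanishes on the $K-1$ new rows. Bound $g(Q)$ from below by the $\ell_1$ norm of the last column of $Q$. The score then separates by columns. The last column contributes at most $V_1^\star$, since its coefficients on the new features can only lower the score. Every other column contributes at most $\lambda_1\le I$.

Thus the optimal excess changes by at most $2KI/N'$. An $N'$ of polynomial bit size preserves the promises and the gaps in both reductions. This completes the proof of Theorem 3. ∎
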